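# The Depth–Gradient–Hessian Tradeoff for Minimizing Gaussian Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel methods for nonsmooth convex optimization minimize the Gaussian convolution $f_\rho$ of an $L$-Lipschitz objective over a domain of radius $R$ by solving about $(R/\rho)^{2/3}$ subproblems on small balls. The method of [JST24] uses a new Hessian in every ball. We determine how much of this second-order information is needed. Up to polylogarithmic factors, high accuracy can be reached in high dimension with $N\ge (R/\rho)^{2/3}$ rounds, $Q\ge N$ gradients and $M\ge1$ Hessians of $f_\rho$ if and only if
$$N^4\,Q\,M\ \ge\ (R/\rho)^4 .$$
Allowing error $\epsilon$ is worth $\epsilon/(L\rho)$ Hessians, until the subgradient method takes over.

The algorithm rests on a long-range stability theorem. Between any two points, however far apart, the Hessian of $f_\rho$ is multiplicatively stable up to a Frobenius-norm error nearly linear in their Bregman divergence. The lower bound holds for randomized algorithms, and comes from a round-by-round analysis of parallel queries to Wishart matrices.

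## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz. Its *Gaussian convolution* is $f_\rho(x):=\mathbb E f(x+\rho\xi)$, where $\xi\sim\mathcal N(0,I)$. One parallel round of subgradient queries estimates a gradient or a Hessian of $f_\rho$, which is why $f_\rho$ underlies the parallel algorithms of [DBW12, BJL+19, CJJ+23, JST24].

These algorithms extract very different amounts of information per round. Accelerated gradient descent on $f_\rho$ [DBW12] needs only a minibatch average. Jambulapati, Sidford and Tian [JST24] show that $\nabla^2f_\rho$ is stable on balls of radius about $\rho$, and obtain a smaller depth by running Newton's method within ball acceleration [CJJ+20]. Consecutive balls may be much farther than $\rho$ apart, so their stability lemma gives no reason to keep a Hessian from one ball to the next.

We ask whether a Hessian remains useful outside its ball, and how many Hessians and gradients a given depth requires.

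**Problem 1 (Minimizing a Gaussian convolution).** We are given $L,R,\rho,\epsilon>0$ and $\delta\in(0,1)$, with
$$\alpha:=R/\rho\ge1,\qquad \kappa:=LR/\epsilon\ge1.$$
The function $f$ is convex and $L$-Lipschitz, and some $x^\star$ with $\|x^\star\|\le R$ has $f_\rho(x^\star)\le\inf f_\rho+\epsilon/100$. A *gradient query* returns $\nabla f_\rho(x)$ up to error $\delta L$. A *Hessian query* returns a symmetric matrix within $\delta L/\rho$ of $\nabla^2f_\rho(x)$ in operator norm. The errors are adversarial. The goal is to output $x$ with $f_\rho(x)\le\inf f_\rho+\epsilon$, with probability at least $2/3$.

**Definition 1 (Budget).** An algorithm has *budget* $(N,Q,M)$ if it uses at most $N$ rounds of queries (its *depth*), with at most $Q$ gradient queries and $M$ Hessian queries in total.

**Our results.** Let $\Gamma:=2d\alpha\kappa$. The notation $\widetilde O$ hides powers of $\log\Gamma$.

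**Theorem 1.** *There is a constant $C$ such that, if $\delta\le\Gamma^{-C}$, then for all $N\ge\alpha^{2/3}$ and $M\ge1$ a randomized algorithm solves Problem 1 with*
$$\widetilde O(N)\text{ rounds},\qquad \widetilde O\Big(N+\frac{\alpha^4}{N^4M}\Big)\text{ gradients},\qquad \widetilde O(M)\text{ Hessians}.$$
*If $M\le\alpha/\kappa$, the same numbers of rounds and gradients suffice with no Hessians. The queries and output have norm $O(R)+\widetilde O(N\rho)$.*

**Theorem 2.** *There is a constant $C$ such that the following holds. Let $Q\ge N\ge1$ and $M\ge1$ be integers, let $\Lambda\ge\alpha$, and let*
$$q:=\lceil C\log(2QM\Lambda\kappa/\delta)\rceil,\qquad d\ge Cq^5NQ(Q+M)\Lambda^2.$$
*Suppose a randomized algorithm with budget $(N,Q,M)$, whose queries and output have norm at most $\Lambda\rho$, solves Problem 1. Then*
$$N\ge\frac{\kappa^2}{Cq^7}\qquad\text{or}\qquad \min\Big\{N^6,\ N^4Q\Big(M+\frac\alpha\kappa\Big)\Big\}\ge\frac{\alpha^4}{Cq^{13}}.$$

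The subgradient method attains the first alternative. Since $\delta$ enters Theorem 2 only logarithmically, the two theorems apply simultaneously in polynomially large dimension. There they characterize the feasible budgets with $Q\ge N$ and $M\ge1$, up to polylogarithmic factors.

| Method | Depth | Gradients | Hessians |
|---|---|---|---|
| Subgradient method | $\kappa^2$ | $\kappa^2$ | $0$ |
| Accelerated smoothing [DBW12] | $\sqrt{\alpha\kappa}$ | $\sqrt{\alpha\kappa}$ | $0$ |
| Newton in each ball [CJJ+20, JST24] | $\alpha^{2/3}$ | $\alpha^{2/3}$ | $\alpha^{2/3}$ |
| Theorem 1 | $\alpha^{4/5}$ | $\alpha^{4/5}$ | $1$ |
| Theorem 1, $1\le M\le\alpha^{2/3}$ | $\alpha^{2/3}$ | $\alpha^{4/3}/M$ | $M$ |
| Theorem 1, $\alpha^{1/3}\le\kappa\le\alpha$ | $\alpha^{2/3}$ | $\alpha^{1/3}\kappa$ | $0$ |

*Table 1: Budgets for Problem 1, without polylogarithmic factors. Earlier methods are translated into this oracle model; [JST24] accesses each Hessian implicitly through samples.*

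Thus polylogarithmically many Hessians already give depth sublinear in $\alpha$, with polylogarithmic dependence on the accuracy. On the other hand, reaching high accuracy in depth $\widetilde O(\alpha^{2/3})$ with one gradient per round requires a Hessian for every ball, up to polylogarithmic factors.

Theorem 1 also reduces the number of vectors that a parallel stochastic method must read.

**Corollary 1.** *Let $f$ be convex with an unbiased stochastic subgradient oracle of second moment at most $L^2$, and let $\kappa=LR/\epsilon\ge d^{1/4}$. With probability $2/3$, one can minimize $f$ over the ball of radius $R$ to error $\epsilon$ in $\widetilde O(d^{1/3}\kappa^{2/3})$ rounds, while observing only $\widetilde O(d^{1/6}\kappa^{4/3})$ vectors. Each vector is the average of a minibatch of size $\mathrm{poly}(d,\kappa)$.*

At this depth, [JST24] processes $\widetilde O(\kappa^2)$ individual vectors. Corollary 1 reads, on average, the square root of their number per round.

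**Remark 1 (Scope).** We count oracle calls and treat linear algebra as exact. Corollary 1 uses more raw samples and more arithmetic than [JST24]. Theorem 2 concerns high dimension, bounded queries and $\delta>0$. It does not show that Corollary 1 is optimal, because there $\rho$ is tied to $d$.

**Related work.** Hessian reuse has been studied for Lipschitz Hessians [DCJ23, ZCLZ26]. Gradient methods that learn curvature appear in [JM23], and methods that exploit Schatten-norm bounds on the Hessian in [LZX+23]. For general convex functions these rates are polynomial in $1/\epsilon$.

The closest algorithmic idea is that of [KOS26], which uses a proximal method with several centers to amortize matrix model updates in matrix games. Our accelerated outer loop combines this idea with Katyusha anchors [AZ17], their randomized form [KHR20], and the momentum damping of [CHJ+22].

Our lower bound builds on Nemirovski's staircase [Nem94], random rotations as in [WS17], and the Wishart conditioning of [BHSW20]. The last of these bounds the total number of matrix-vector products, whereas we need to count rounds and products separately.

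**Paper organization.** Section 2 proves the stability theorem and outlines the rest. Section 3 shows how to update an approximate Hessian using gradients. Sections 4 and 5 prove Theorems 1 and 2.

**General notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_+$ for the positive part of a symmetric matrix. The ball of radius $r$ about $y$ is $\mathbb B_y(r)$, and $\mathbb B(r):=\mathbb B_0(r)$. The letters $c,C$ denote positive absolute constants.

For positive definite $A,B$, let $\mathrm{out}_b(A,B)$ count the eigenvalues of $B^{-1}A$ outside $[e^{-b},e^b]$. We write $A\approx_bB$ if there are none. By the min-max principle,
$$A'\approx_aA,\quad B'\approx_{a'}B\quad\Longrightarrow\quad \mathrm{out}_{b+a+a'}(A',B')\le\mathrm{out}_b(A,B).\tag{1}$$

## 2 Technical overview

### 2.1 Framework: normalization and local stability

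We rescale so that $L=\rho=1$. Then $R=\alpha$ and $\epsilon=\alpha/\kappa$. Put $F:=f_1$, $F_*:=\inf F$, $H:=\nabla^2F$, $H_\mu:=H+\mu I$, and
$$D(y,x):=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$

Gaussian integration by parts gives $\nabla^2f_\sigma(x)=\sigma^{-1}\mathbb E[\nabla f(x+\sigma\xi)\xi^\top]$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality yields
$$\|\nabla^2f_\sigma(x)\|_F\le1/\sigma.\tag{2}$$
A second integration by parts shows that $H$ is $\sqrt2$-Lipschitz in operator norm. We also use the following local estimate.

**Fact 1 (Lemma 1, [JST24]).** *For all $x,y$ and $\tau\in(0,1)$,*
$$H(x)\preceq\exp\Big(\|x-y\|^2+2\|x-y\|\sqrt{\log(1/\tau)}\Big)H(y)+\sqrt2\,\tau I.$$

In particular, for $\lambda>0$ and $r:=c/\sqrt{\log(2+1/\lambda)}$,
$$H_\mu(x)\approx_{0.01}H_\mu(y)\quad\text{whenever }\|x-y\|\le r\text{ and }\mu\ge\lambda.\tag{3}$$

### 2.2 Hessian stability at long range

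The factor in Fact 1 grows exponentially with the distance. In the next bound the distance appears only inside a logarithm.

**Theorem 3.** *Let $x,y\in\mathbb R^d$ and $\eta,\tau\in(0,1]$, and let $D:=\min\{D(x,y),D(y,x)\}$. Then*
$$\big\|\big(H(y)-(1+\eta)H(x)\big)_+\big\|_F\le\frac{8D}{\eta}\log^2\Big(\frac{16(1+\|x-y\|^2)}{\eta\tau}\Big)+\tau .$$

*Proof.* Replacing $f$ by $f_\sigma$ and letting $\sigma\to0$, we may assume that $f$ is smooth with bounded derivatives of all positive orders. Fix $Y\succeq0$ with $\|Y\|_F=1$, and let $h:=\langle Y,H\rangle\in[0,1]$. We first show that wherever $h>0$,
$$(\partial_vh)^2\le8\,(v^\top Hv)\,h\log(2/h).\tag{4}$$

At a point $u$, write $A:=\nabla^2f(u+\xi)\succeq0$. Integration by parts gives $\partial_vh=\mathbb E[(Y\xi)^\top Av]$. By Cauchy–Schwarz,
$$(\partial_vh)^2\le(v^\top Hv)\,\mathbb E[\xi^\top YAY\xi].$$
Integrating by parts twice more, and using $Y^2\preceq Y$,
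$$\mathbb E[\xi^\top YAY\xi]=\langle Y^2,H\rangle+\sum_{a,b,i,j}Y_{ai}Y_{bj}\,\partial_{aibj}F\le h+\langle Y,\nabla^2h\rangle .$$

We bound the last term by an entropy argument of the kind used for level inequalities in Boolean analysis (cf. [Tal96]). Split the convolution in two, as in [JST24], and let
$$\psi:=\langle Y,\nabla^2f_{1/\sqrt2}(u+\xi/\sqrt2)\rangle,\qquad Z:=\xi^\top Y\xi-\operatorname{tr}Y.$$
Then $\mathbb E\psi=h$ and $\langle Y,\nabla^2h\rangle=2\mathbb E[\psi Z]$. Convexity and (2) give $0\le\psi\le\sqrt2$. In terms of the eigenvalues $y_i$ of $Y$,
$$\log\mathbb Ee^{Z/4}\le\sum_i\frac{(y_i/4)^2}{1-y_i/2}\le\frac18.$$
Jensen's inequality under the density $\psi/h$ therefore gives
$$\frac{\mathbb E[\psi Z]}{4h}\le\log\frac{\mathbb E[\psi e^{Z/4}]}h\le\log\frac{\sqrt2\,e^{1/8}}h .$$
Hence $\mathbb E[\xi^\top YAY\xi]\le8h\log(\sqrt2e^{1/4}/h)\le8h\log(2/h)$, which proves (4).

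Now set $v:=y-x$, $a:=\eta\tau/(8+8\|v\|^2)$ and $\ell:=\int_0^1(v^\top H(x+tv)v)^{1/2}dt$. Integrating (4) for the function $\sqrt{\max\{h,a\}}$ gives
$$\sqrt{h(y)}\le\sqrt{h(x)+a}+\ell\sqrt{2\log(2/a)}.$$
We have $D(y,x)=\int_0^1(1-t)\,v^\top H(x+tv)v\,dt$. Cauchy–Schwarz on $[0,1-a]$, with $H\preceq I$ on the remainder, shows that $\ell\le\sqrt{D(y,x)\log(1/a)}+a\|v\|$. By symmetry this also holds with $D$ in place of $D(y,x)$. Squaring, and using $a\log(2/a)\le1$,
$$h(y)-(1+\eta)h(x)\le2a+\frac4\eta\ell^2\log\frac2a\le\frac{8D}\eta\log^2\frac2a+2a+\frac{8a}\eta\|v\|^2 .$$
The last two terms sum to at most $\tau$. Taking the supremum over $Y$ finishes the proof. ∎

**Corollary 2.** *Let $\mu>0$, $\eta\in(0,1]$ and $\mathcal L:=\log(2+\|x-y\|+1/\eta+1/\mu)$. With $D$ as above,*
$$\mathrm{out}_\eta\big(H_\mu(y),H_\mu(x)\big)\le\min\Big\{\frac{C\mathcal L^4}{\eta^4}\Big(\frac D\mu\Big)^2,\ \frac2{(\eta\mu)^2}\Big\}.$$

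*Proof.* Suppose $k\ge1$ eigenvalues exceed $e^\eta$. Then $H(y)-(1+\eta)H(x)\succ\eta\mu I$ on a $k$-dimensional subspace, so its positive part has Frobenius norm at least $\eta\mu\sqrt k$. Theorem 3 with $\tau=\min\{1,\eta\mu/2\}$ gives the first bound on $k$. Also $H(y)\succ\eta\mu I$ on that subspace, so $k\le(\eta\mu)^{-2}$ by (2). Exchanging $x$ and $y$ counts the small eigenvalues. ∎

### 2.3 From stability to the tradeoff

By Corollary 2, a Hessian computed at divergence $w\lambda$ from the current point is wrong, at regularization $\lambda$, in only $\widetilde O(w^2)$ directions. Section 3 corrects these directions with $\widetilde O(1+w^2)$ gradients in $\widetilde O(1)$ rounds.

To halve an error $\Delta$ in $N$ accelerated proximal steps, one takes $\lambda=\Delta N^2/R^2$. Section 4 keeps Hessians at anchor points of ages about $2,4,8,\dots$, and mixes all the anchors into the momentum. The potential function then pays for every divergence across which a Hessian is moved. As a result, the values $w$ sum to $\widetilde O(K)$, where $K:=\Delta/\lambda=R^2/N^2$. Querying a new Hessian whenever $w>K/M$ uses $\widetilde O(M)$ Hessians, and the remaining corrections cost $\widetilde O(K^2/M)$ gradients.

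### 2.4 A staircase of linear systems

The hard function has $n$ stages, each hidden until the previous one is passed. A stage decreases along the kernel of a $k\times k$ Wishart matrix. Finding that direction takes one Hessian, about $k$ gradients, or about $t$ rounds. The stage can be given slope about $1/(tk^{1/4})$, and must descend by about $n$. So the minimizer has
$$R^4\approx n^6t^4k=(nt)^4\cdot(nk)\cdot n,$$
which is the product $N^4QM$.

## 3 Parallel updates of an approximate Hessian

In Sections 3 and 4, a number is *moderate* if it lies in $[\Gamma^{-C_1},\Gamma^{C_1}]$ for a fixed absolute constant $C_1$. A quantity is *negligible* if it can be made smaller than any prescribed constant power of $1/\Gamma$, by enlarging the constant in Theorem 1 and the constants in our iteration counts. These choices do not affect $C_1$.

### 3.1 Recovering a nearly low-rank matrix

We use the randomized range finder of [HMT11], with an acceptance test.

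**Lemma 1.** *Let $S$ be symmetric with $\|S\|\le1$. Suppose products $Sv$ are available with error $\nu\|v\|$, for a negligible $\nu$. Let $k$ be the unknown number of singular values above $\nu$, and let $k_0\in(0,\infty]$. Except with negligible probability, $O(1+\min\{k,k_0\})$ products in $O(\log 2d)$ rounds suffice either to find $\hat S$ with $\|\hat S-S\|\le\nu^{1/4}$ or to report correctly that $k>k_0$.*

*Proof.* Try the widths $w=1,2,4,\dots$, capped at $d$. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times w}$, and let $U$ be an orthonormal basis for the range of the computed $S\Omega$. Compute $SU$, and use it to form $\hat S\approx U(SU)^\top$. Accept if $\hat S\omega$ is within $\sqrt\nu$ of the computed $S\omega$, for a fresh Gaussian vector $\omega$. Report $k>k_0$ after a rejection at a width $w\ge k_0$.

Suppose $w\ge k$, and let $V$ hold the top $w$ singular vectors of $S$. The computed $S\Omega$ equals $SVV^\top\Omega+E$ with $\|E\|\le2\nu\|\Omega\|_F$. Hence
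$$(I-UU^\top)SV=-(I-UU^\top)E(V^\top\Omega)^{-1}.$$
Except with negligible probability, each of $\|\Omega\|_F$, $\|(V^\top\Omega)^{-1}\|$ and $\|\omega\|$ is at most $\nu^{-1/8}$. Then $\|\hat S-S\|\le3\nu^{3/4}$ and the test accepts.

Conversely, if $\|\hat S-S\|>\nu^{1/4}$, then $\|(\hat S-S)\omega\|>2\sqrt\nu$ except with probability $O(\nu^{1/4})$. So an inaccurate $\hat S$ is accepted with negligible probability. ∎

### 3.2 Removing outlying eigenvalues

Updates will be composed logarithmically many times, so each may lose only a small additive amount in the approximation parameter.

**Proposition 1.** *Let $\mu$ and the eigenvalues of $B\succ0$ be moderate. Let $b,\eta\in(0,\frac12]$ with $1/\eta=\widetilde O(1)$, let $k_0\in(0,\infty]$, and put $k:=\mathrm{out}_b(H_\mu(x),B)$. There is a procedure $\mathsf{Update}(x,\mu,B,b)$, not given $k$, which behaves as follows except with negligible probability.*

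1. *It returns $B'\approx_{b+\eta}H_\mu(x)$.*
2. *It uses $\widetilde O(1)$ rounds and $\widetilde O(1+\min\{k,k_0\})$ gradients.*
3. *It uses at most one Hessian, and none unless $k>k_0$.*

*Proof.* Fix a negligible $\nu$, and let $m:=\lceil C\eta^{-1}\log(1/\nu)\rceil$ and $\sigma:=1/(3m)$. We maintain a matrix $P$, initially $B^{-1/2}$, and write $X:=P^\top H_\mu(x)P$. Start with known bounds $l,u=\Gamma^{\pm O(1)}$ such that $2lI\preceq X\preceq uI$ and $l\le e^{-1}$. Run the following two loops in order, obtaining $\hat S$ from Lemma 1.

- While $u>e^{b+\eta/2}$: take $S=(X/u)^m$, then set $P\leftarrow P(I-\sigma\hat S)$ and $u\leftarrow(1-\sigma)u$.
- While $l<e^{-b-\eta/2}$: take $S=\big((4I-X)/(4-l)\big)^m$, then set $P\leftarrow P(I+\sigma\hat S)$ and $l\leftarrow(1+\sigma)l$.

Return $(PP^\top)^{-1}$. If Lemma 1 ever reports a rank above $k_0$, query the Hessian instead and return the answer plus $\mu I$. There are $O(m\log\Gamma)$ steps.

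If $\hat S=S$, the two kinds of step act on the eigenvalues of $X$ by
$$\phi_-(t)=t\big(1-\sigma(t/u)^m\big)^2\ \text{ on }[0,u],\qquad \phi_+(t)=t\Big(1+\sigma\Big(\frac{4-t}{4-l}\Big)^m\Big)^2\ \text{ on }[l,4].$$
Since $\sigma m=1/3$, differentiation shows that both maps are nondecreasing. They satisfy $\phi_-(u)=(1-\sigma)^2u$ and $\phi_+(l)=(1+\sigma)^2l$. By the choice of $m$, the $m$-th power in $\phi_-$ is at most $\nu$ for $t\le e^{b+\eta/4}$. The one in $\phi_+$ is at most $\nu$ for $t\ge e^{-b-\eta/4}$. Such points move by a factor $1\pm\nu$.

Using $\hat S$ instead of $S$ multiplies the new $P$ on the right by $I+E$, with $\|E\|\le\nu^{1/4}$. By the min-max principle, each ordered eigenvalue changes by a further factor $1\pm3\nu^{1/4}$. Over all steps, these small factors have product within $e^{\pm\eta/4}$. Monotonicity now gives three conclusions.

- The bound $u$ is valid throughout the first loop, and the bound $l$ throughout both.
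- An ordered eigenvalue that starts at most $e^b$ stays at most $e^{b+\eta/4}$. One that starts at least $e^{-b}$ stays at least $e^{-b-\eta/4}$. So every $S$ has at most $k$ singular values above $\nu$.
- During the second loop, $X\preceq e^{b+3\eta/4}I\preceq4I$. At its end, $X\approx_{b+\eta}I$.

It remains to compute products with $S$. Since $H$ is $\sqrt2$-Lipschitz, a gradient difference with step $\sqrt\delta$ gives $H(x)v$ with error $O(\sqrt\delta)\|v\|$. Each $S$ is the $m$-th power of a contraction, and $\|P\|^2\le\|X\|/\mu$. So $m$ rounds give $Sv$ with error $O(m\|P\|^2\sqrt\delta)\|v\|\le\nu\|v\|$. The resource bounds follow from Lemma 1. ∎

## 4 Ball acceleration with anchors

If $N\ge\kappa^2$, the projected subgradient method proves Theorem 1. So assume $R^{2/3}\le N\le\kappa^2$. The algorithm runs in phases, each halving an error bound $\Delta\in[\epsilon/5,\,2(R+\epsilon)]$. Within a phase, set
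$$J:=\lfloor\log_2N\rfloor+1,\quad\theta:=2^{-J},\quad\eta:=\frac1{200J},\quad K:=\frac{R^2}{N^2}\le N,\quad\lambda:=\frac\Delta K,$$
and take $r$ from (3). We analyze an idealized run in which every call to $\mathsf{Update}$ meets its guarantees. There are $\Gamma^{O(1)}$ calls, so the real run differs from it with negligible probability.

### 4.1 Proximal steps

**Lemma 2.** *Given $y$ and $A\approx_{0.01}H_\lambda(z)$, one can find $x\in\mathbb B_y(r)$ and a moderate $\mu\ge\lambda$ such that*

1. *$\|\nabla F(x)+\mu(x-y)\|$ is negligible, and*
2. *either $\mu=\lambda$ or $\|x-y\|\ge r/4$.*

*This takes $\widetilde O(1)$ gradients and $\widetilde O(1)$ calls to $\mathsf{Update}$. Each call has $k\le\mathrm{out}_{0.01}(H_{\mu'}(x),H_{\mu'}(z))$ for some $\mu'\ge\mu$.*

*Proof.* Let $p(\mu)$ minimize $G_\mu:=F+\frac\mu2\|\cdot-y\|^2$. Then $\|p(\mu)-y\|\le1/\mu$. For $s=p(\mu)-y$ and $s'=p(2\mu)-y$, monotonicity of $\nabla F$ gives $\langle2s'-s,s-s'\rangle\ge0$. Hence $\|s\|\le2\|s'\|$.

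Start at the least $\mu=2^i\lambda\ge1/r$ with $i\ge0$, and compute
$$B:=\mathsf{Update}\big(y,\mu,A+(\mu-\lambda)I,0.03\big).$$
By (3), $B\approx_{0.05}\nabla^2G_\mu$ throughout $\mathbb B_y(r)$. So projected gradient descent on this ball, with unit step in the norm of $B$, contracts by a factor $e^{0.05}-1$. If $p(\mu)\in\mathbb B_y(r)$, then $O(\log\Gamma)$ steps give a point $x$ negligibly far from $p(\mu)$.

Stop if $\mu=\lambda$ or $\|x-y\|\ge r/4$. Otherwise halve $\mu$ and repeat. The inequality $\|s\|\le2\|s'\|$ keeps $p(\mu)$ in the ball. The bound on $k$ follows from (1) and (3), because the final $x$ lies in $\mathbb B_y(r)$. ∎

### 4.2 The outer loop

A *fresh model* at $x$ is a matrix $A\approx_{2\eta}H_\lambda(x)$. It can be obtained from one Hessian query. It can also be obtained from $\mathsf{Update}(x,\lambda,\lambda I,\eta)$, which has $k\le(\eta\lambda)^{-2}$ by (2). Let $b_j:=2\eta(J+1-j)$.

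> **Algorithm 1:** $\mathsf{Phase}(x_0,\Delta)$
>
> Set $v\leftarrow0$ and $z_1,\dots,z_J\leftarrow x_0$. Set $A_1,\dots,A_J$ to a fresh model at $x_0$. Repeat for $t=1,2,\dots$ until $\theta\sum_t\gamma_t\ge8J$:
>
> 1. Let $y_t:=\theta v+\sum_{j=1}^J2^{-j}z_j$.
> 2. Obtain $(x_t,\mu_t)$ from Lemma 2 with inputs $y_t$ and $A_1$. Let $\gamma_t:=\lambda/\mu_t$.
> 3. Replace $v$ by the projection of $v+(x_t-y_t)/\theta$ onto $\mathbb B(R)$.
> 4. Draw $i\in\{0,\dots,J\}$ with $\Pr[i\ge j]=\gamma_t2^{-j}$ for $1\le j\le J$.
> 5. If $1\le i<J$, let $A:=\mathsf{Update}(x_t,\lambda,A_{i+1},b_{i+1}+\eta)$. If $i=J$, let $A$ be a fresh model at $x_t$.
> 6. Set $(z_j,A_j)\leftarrow(x_t,A)$ for all $1\le j\le i$.
>
> Return $\bar x:=\sum_t\gamma_tx_t/\sum_t\gamma_t$.

By induction, $A_j\approx_{b_j}H_\lambda(z_j)$ at all times. As $b_1=0.01$, Lemma 2 applies. Each $\gamma_t$ is moderate, so there are at most $\Gamma^{O(1)}$ iterations. Since $y_t$ is a convex combination and $\|x_t-y_t\|\le r$, all iterates have norm $\Gamma^{O(1)}$.

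**Lemma 3.** *Suppose $\mathbb EF(x_0)-F_*\le\Delta$. Let $D_{t,j}:=D(z_j,x_t)$, where $z_j$ is taken at the start of iteration $t$. Then $\mathbb EF(\bar x)-F_*\le\Delta/2$, and*
$$\mathbb E\sum_t\Big(\gamma_t\sum_j2^{-j}D_{t,j}+\frac\lambda2\|x_t-y_t\|^2\Big)\le4J\Delta.\tag{5}$$

*Proof.* Consider the nonnegative potential
$$\Phi:=\sum_j\big(F(z_j)-F_*\big)+\frac{\lambda\theta^2}2\|v-x^\star\|^2.$$
Initially $\mathbb E\Phi\le2J\Delta$, because $\lambda\theta^2R^2\le\Delta$.

Fix an iteration and drop the index $t$. Write $s:=x-y$ and $g:=\nabla F(x)$. Note that $\sum_j2^{-j}(x-z_j)=s+\theta(v-x)$. In expectation over $i$, the first part of $\Phi$ changes by
$$\gamma\sum_j2^{-j}\big(F(x)-F(z_j)\big)=\gamma\langle g,s+\theta(v-x)\rangle-\gamma\sum_j2^{-j}D_j.$$
The second part increases by at most $\lambda\theta\langle s,v-x^\star\rangle+\frac\lambda2\|s\|^2$. Since $\lambda=\gamma\mu$, the expected change in $\Phi$ is at most
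$$\gamma\langle g+\mu s,\ s+\theta(v-x^\star)\rangle+\gamma\theta\langle g,x^\star-x\rangle-\gamma\sum_j2^{-j}D_j-\frac\lambda2\|s\|^2.$$
The first term is at most $\gamma\theta\Delta/100$, by Lemma 2. The second is at most $\gamma\theta\big(\Delta/20-(F(x)-F_*)\big)$, by convexity and the promise on $x^\star$.

Sum up to the bounded stopping time, at which $8J\le\theta\sum_t\gamma_t\le8J+1$. The left side of (5), plus $\mathbb E\sum_t\gamma_t\theta(F(x_t)-F_*)$, is then at most $2J\Delta+0.06(8J+1)\Delta\le4J\Delta$. This gives (5), and convexity gives the bound on $\bar x$. ∎

### 4.3 Proof of Theorem 1

Start at $0$, where $F(0)-F_*\le R+\epsilon$. Run phases with $\Delta=2^i\epsilon/5$, from the least such value above $R+\epsilon$ down to $\epsilon/5$. By Lemma 3 the final expected error is at most $\epsilon/10$. We bound the expected cost of each of these $O(\log\Gamma)$ phases.

*Rounds.* There are $O(JN)$ iterations with $\gamma_t=1$. Every other iteration has $\|x_t-y_t\|\ge r/4$, so by (5) their expected number is $\widetilde O(K)$. Hence the expected depth is $\widetilde O(N)$. The expected number of fresh models is $1+\mathbb E[\theta\sum_t\gamma_t]=O(J)$.

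*Charges.* Give every other call to $\mathsf{Update}$ a charge $w$. In step 2 the charge is $\gamma_tD_{t,1}/\lambda$, and in step 5 it is $D_{t,i+1}/\lambda$. By Lemma 2, (1) and Corollary 2, the call has
$$k\le\widetilde O\big(\min\{w^2,\lambda^{-2}\}\big).$$
Each value $1\le i<J$ is drawn with probability $\gamma_t2^{-(i+1)}$. So (5) gives $\mathbb E\sum w=\widetilde O(K)$.

*With Hessians.* Obtain fresh models from Hessian queries, and set $k_0:=(K/M)^2$. A call uses a Hessian only if $\sqrt{k/k_0}>1$, so the expected number of Hessians is $\widetilde O(1+K/\sqrt{k_0})=\widetilde O(M)$. Since $\min\{k,k_0\}\le\sqrt{kk_0}$, the expected number of gradients is
$$\widetilde O(N+K\sqrt{k_0})=\widetilde O(N+K^2/M),\qquad\text{where }K^2=\alpha^4/N^4.$$

*Without Hessians.* Suppose $1\le M\le\epsilon$. Set $k_0:=\infty$ and obtain fresh models from $\mathsf{Update}$. A charged call has $k\le\widetilde O(w/\lambda)$, and $1/\lambda\le5K/M$. So the expected number of gradients is $\widetilde O(N+K/\lambda+\lambda^{-2})=\widetilde O(N+K^2/M)$.

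Abort if any of the three resources exceeds 20 times the bound on its expectation. By Markov's inequality, the run aborts or has error above $\epsilon$ with probability at most $0.15+0.1$, plus a negligible term. A run now has $\widetilde O(N)$ iterations, which gives the bound on norms. ∎

*Proof of Corollary 1.* In the original units, let $\tilde f:=f+L\operatorname{dist}(\cdot,\mathbb B(R))$. It is $2L$-Lipschitz, and $\tilde f(x)$ is at least the value of $f$ at the projection of $x$ onto $\mathbb B(R)$. In particular $\inf\tilde f=\min_{\mathbb B(R)}f$.

For $\rho:=\epsilon/(400L\sqrt d)$ we have $\tilde f\le\tilde f_\rho\le\tilde f+\epsilon/200$. This gives an instance of Problem 1 with accuracy $\epsilon/2$ and $\alpha=\Theta(\kappa\sqrt d)$. Apply Theorem 1 without Hessians, taking $N=\alpha^{2/3}$ and $M=\sqrt d$, and project the output onto $\mathbb B(R)$.

Answer each gradient query by averaging stochastic subgradients at Gaussian perturbations of the query point. By Chebyshev's inequality, polynomial batches make all answers accurate with probability $0.99$. The total failure probability remains below $1/3$. ∎

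## 5 Lower bound for randomized algorithms

### 5.1 Parallel queries to a Wishart matrix

Fix integers $T,\ell\ge1$ and set $k:=4T\ell$. Let $W:=G^\top G/k$, where $G\in\mathbb R^{(k-\ell)\times k}$ has independent standard Gaussian entries. The next lemma shows that $T$ rounds do not find a near-kernel vector correlated with $e_1$, even if they explore a constant fraction of the space.

**Lemma 4.** *Let $p\ge\max\{C,\log k\}$ and $\ell\ge p^2$. Suppose a procedure multiplies $W$ by at most $k/4$ vectors in at most $T$ adaptive rounds. With probability $1-O(ke^{-p})$, every $x$ in the span of these vectors satisfies*
$$x_1^2\le C_0T\,x^\top Wx,\tag{6}$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* Let $\mathcal V$ be the span of the vectors so far. Reveal $G$ on $\mathcal V$ and $G^\top$ on $G\mathcal V$; these determine all the answers. We claim that the remaining block, from $\mathcal V^\perp$ to $(G\mathcal V)^\perp$, is conditionally standard Gaussian. Indeed, suppose a round adds a subspace $\mathcal Z\subseteq\mathcal V^\perp$. Split the block as $[G_1\ G_2]$, with $G_1$ acting on $\mathcal Z$. The round reveals $G_1$ and the projection of $G_2$ onto the range of $G_1$. The rest of $G_2$ is independent of these, so the claim follows by induction.

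We maintain $u\in G\mathcal V$ such that $r:=e_1-G^\top u$ is orthogonal to $\mathcal V$, starting from $u=0$. For $x\in\mathcal V$ this gives
$$x_1^2=\langle u,Gx\rangle^2\le k\|u\|^2\,x^\top Wx,$$
so it suffices to show that $\|u\|^2=O(T/k)$.

In a round, write $r=r_{\mathcal Z}+r_\perp$ with $r_{\mathcal Z}\in\mathcal Z$ and $r_\perp\perp\mathcal Z$. Add to $u$ the vector $w:=G_1(G_1^\top G_1)^{-1}r_{\mathcal Z}$, which is orthogonal to $u$. The new residual is $r'=r_\perp-G_2^\top w$.

Let $m:=k-\dim(\mathcal V+\mathcal Z)\ge3k/4$. By the distribution of the diagonal of an inverse Wishart matrix, $\|w\|^2=\|r_{\mathcal Z}\|^2/X$ with $X\sim\chi^2_{m-\ell+1}$. Also $G_2^\top w=\|w\|g$, with $g\sim\mathcal N(0,I_m)$ independent of $X$. Taking the first coordinate of $g$ along $r_\perp$, we obtain
$$\|r'\|^2=(1+Y)\|r\|^2,\qquad Y=a\Big(\frac{\|g\|^2}X-1\Big)-\frac{a'g_1}{\sqrt X},$$
where $a,a'\in[0,1]$ are determined before the round is answered.

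Conditionally on the past, $\mathbb EY=a(\ell+1)/(m-\ell-1)=O(1/T)$, whatever the dimension of $\mathcal Z$. Since $m-\ell\ge k/2$, chi-square and Gaussian tail bounds show that
$$X\ge k/4\quad\text{and}\quad|Y-\mathbb EY|\le C\sqrt{p/k},$$
except with probability $O(e^{-p})$. Replace $Y$ by $\mathbb EY$ on the exceptional event. As $Y\ge-1$, its conditional mean remains at most $O(1/T)$.

By the maximal Azuma inequality, with probability $1-e^{-p}$ all partial sums of the modified variables are at most $O(1+p\sqrt{T/k})=O(1)$. If no exceptional event occurs, then $\|r\|^2=O(1)$ throughout. Hence $\|u\|^2=\sum\|w\|^2=O(T/k)$. ∎

Call $W$ *regular* if

- $\|W\|\le9$,
- $|\sqrt{\operatorname{tr}W}-\sqrt{k-\ell}|\le1$, and
- the projection of $e_1$ onto $\ker W$ has squared norm at least $1/(8T)$.

The kernel is a uniformly random $\ell$-dimensional subspace. So standard concentration bounds show that $W$ is regular with probability $1-O(e^{-c\ell})$.

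Define the *stage function*
$$V_W(y):=\sqrt{y^\top Wy}-\sqrt{k-\ell}-\beta y_1,\qquad\beta:=(C_0T)^{-1/2}k^{-1/4},$$
and let $\bar V_W(x):=\mathbb EV_W(x+\xi)$. For regular $W$, the stage function is convex and $4$-Lipschitz.

**Lemma 5.** *Let $W$ be regular.*

1. *If $\|x\|\le1$, then $|\bar V_W(x)|\le8$.*
2. *If $x$ satisfies (6), then $\bar V_W(x)\ge-8$.*
3. *If $Wx=0$, then $\bar V_W(x)\le1-\beta x_1$.*

*Proof.* Let $S:=\sqrt{\operatorname{tr}W+x^\top Wx}$. Jensen's inequality and the Gaussian Poincaré inequality give $S-3\le\mathbb E\|W^{1/2}(x+\xi)\|\le S$. This proves item 3. It also gives $\bar V_W(0)\in[-4,1]$, and hence item 1. Under (6), Cauchy–Schwarz gives
$$S\ge(1-k^{-1/2})\sqrt{\operatorname{tr}W}+k^{-1/4}\sqrt{x^\top Wx}\ge\sqrt{k-\ell}-3+\beta x_1,$$
which proves item 2. ∎

### 5.2 Simulating gradients by matrix-vector products

A gradient of the convolution depends on all of $W$. We show that a few products and a few traces determine it to high accuracy. Let $\Pi:=I-e_1e_1^\top$. Define the symmetric matrices $E_j(W):=W(\Pi W)^{j-1}$, and the traces $\tau_j(W):=\operatorname{tr}\big((\Pi W)^j\big)$.

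**Lemma 6.** *Let $q\ge C$, $k\ge q^2$ and $\|x\|\le\Lambda$. Let $W,W'$ be regular. Suppose that for all $j\le q$ we have $|\tau_j(W)-\tau_j(W')|\le2^{-q}$, and $E_j(W)-E_j(W')$ annihilates both $x$ and $e_1$. Then for every $1$-Lipschitz $\phi$ and $\|v\|\le1$,*
$$\big|\mathbb E\phi(V_W(x+v+\xi))-\mathbb E\phi(V_{W'}(x+v+\xi))\big|\le C(k+\Lambda)^3\big(\|v\|^2+2^{-q}\big).$$

*Proof.* Condition on $\xi_1$, which fixes the linear term of the stage function. Put $z:=x+v+\xi_1e_1$ and $Z:=(z+\Pi\xi)^\top W(z+\Pi\xi)$, and define $Z'$ likewise from $W'$. It suffices to bound the $1$-Wasserstein distance between $\sqrt Z$ and $\sqrt{Z'}$. Let $\varphi,\varphi'$ be the characteristic functions of $Z,Z'$.

For $|s|\le1/36$, the cumulant formula for Gaussian quadratic forms reads
$$\log\varphi(s)=\sum_{j\ge1}\frac{(2\mathrm is)^j}2\Big(\frac{\tau_j(W)}j+z^\top E_j(W)z\Big).$$
Here $\|E_j\|\le9^j$ and $0\le\tau_j\le9^jk$. For $j\le q$, the difference $E_j(W)-E_j(W')$ has the same quadratic form at $z$ as at $v$. Both logarithms have nonpositive real part, so summing the geometric series gives
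$$|\varphi(s)-\varphi'(s)|\le C|s|\zeta,\qquad \zeta:=\|v\|^2+2^{-q}(k+\|z\|^2).$$

For larger $|s|$, regularity gives $\operatorname{tr}W\ge k/2$, so $W$ has at least $k/36$ eigenvalues of size at least $1/4$. By interlacing, $\Pi W\Pi$ has at least $k/36-1$ of them. Diagonalizing this matrix yields $|\varphi(s)|\le(1+s^2/4)^{-ck}$, and likewise for $\varphi'$. By Fourier inversion,
$$\sup_a\big|\Pr[Z\le a]-\Pr[Z'\le a]\big|\le\frac1{2\pi}\int_{\mathbb R}\frac{|\varphi(s)-\varphi'(s)|}{|s|}\,ds\le C\zeta+Ce^{-ck}\le C\zeta.$$

Both $\sqrt Z$ and $\sqrt{Z'}$ are at most $3(\|z\|+\|\Pi\xi\|)$. Their tails beyond $3(\|z\|+\sqrt k+q)$ therefore integrate to $O(2^{-q})$. So the Wasserstein distance is at most $C(\|z\|+\sqrt k+q)\zeta$. Averaging over $\xi_1$ proves the lemma. ∎

### 5.3 Proof of Theorem 2

**Parameters.** We run one construction with two choices of parameters.

- (A) $n_0:=N$, $\ t:=s:=1$, and $h:=q+\epsilon/N$.
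- (B) $n_0:=\lceil M+\epsilon\rceil$, $\ t:=\lceil N/n_0\rceil$, $\ s:=\lceil Q/n_0\rceil$, and $h:=q$. We use this choice only when $n_0\le N$.

In both cases $n_0h\ge\epsilon$. Set
$$n:=6n_0+2,\qquad T:=qt,\qquad\ell:=25q^4\lceil s/t\rceil,\qquad k:=4T\ell\le200q^5s.$$

**The instance.** Draw independent copies $W_1,\dots,W_n$ of $W$. Independently, draw a uniformly random $d\times nk$ matrix $[U_1\cdots U_n]$ with orthonormal columns. Let
$$f^{(i)}(x):=\frac14\max\Big\{-2nh,\ \max_{j\le i}\big(V_{W_j}(U_j^\top x)-jh\big)\Big\},$$
let $F^{(i)}$ be its Gaussian convolution, and take $f:=f^{(n)}$. With probability $0.99$ all the $W_j$ are regular, and then $f$ is convex and $1$-Lipschitz.

Choose $x^\star$ in the span of the blocks, so that $U_j^\top x^\star$ is the shortest vector in $\ker W_j$ with first coordinate $2nh/\beta$. By regularity,
$$\|x^\star\|^4\le\big(8Tn(2nh/\beta)^2\big)^2\le Cq^9n_0^6h^4t^4s.\tag{7}$$
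Assume that the right side is at most $R^4$. We will show that the algorithm fails.

We have $F_*\ge-nh/2$. Lemma 5(3) and Gaussian concentration give $F(x^\star)\le-nh/2+e^{-cq^2}$, so the promise of Problem 1 holds. On the other hand, Lemma 5(1) gives
$$\|U_n^\top x\|\le1\quad\Longrightarrow\quad F(x)\ge-2-nh/4>F_*+\epsilon.\tag{8}$$

Say that stage $i$ *screens* a point $x$ if $\bar V_{W_i}(U_i^\top x)\ge-8$ and $\|U_j^\top x\|\le1$ for all $j>i$. In that case, the probability that the term of a later stage reaches that of stage $i$ at $x+\xi$ is at most
$$\sum_{a\ge1}\exp\big(-(ah-16)^2/64\big)\le e^{-cq^2}.$$
Outside this event, $\nabla f(x+\xi)=\nabla f^{(i)}(x+\xi)$. Recall that $\nabla F=\mathbb E\nabla f$ and $H=\mathbb E[\nabla f\,\xi^\top]$. It follows that at a screened point, the gradients and Hessians of $F$ and $F^{(i)}$ differ by at most $\delta/2$.

**The oracle.** Fix the algorithm's random seed. The oracle keeps a current stage $i$, initially $1$. It regards as revealed $U_1,\dots,U_i$, the matrices $W_1,\dots,W_{i-1}$, and the *summary* of $W_i$. The summary lists $\tau_1(W_i),\dots,\tau_q(W_i)$, rounded down to multiples of $2^{-q}$. Regular matrices have at most $(18^qk+1)^q\le e^{4q^2}$ possible summaries.

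A round is *closing* if it contains a Hessian query, or if it would bring the current stage to more than $t$ rounds or more than $s$ gradients. The oracle answers as follows.

- In a closing round, it answers exactly according to $F^{(i+1)}$, and then makes $i+2$ the current stage.
- In any other round, it computes $E_j(W_i)U_i^\top x$ for all queries $x$ and all $j\le q$. In the first such round of a stage it also computes the vectors $E_j(W_i)e_1$. By a fixed rule it selects a regular $W'$ consistent with these products and the summary. It then answers according to $F^{(i)}$ with $W'$ in place of $W_i$. If no such $W'$ exists, it answers $0$.

There are at most $3n_0$ closing rounds. In case (A) this is immediate, and in case (B) their number is at most $M+N/t+Q/s$. So $U_n$ is never revealed.

**Validity of the answers.** We need two further events.

First, whenever a query or the output $x$ is chosen, the unrevealed blocks are uniformly distributed in the orthogonal complement of the revealed ones. Each has $\mathbb E\|U_j^\top x\|^2\le k\Lambda^2/(d-nk)$. By Markov's inequality and the bound on $d$, with probability $0.99$ all these projections have norm at most $1$.

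Second, condition on the history just before a stage $i$ becomes current, and on $U_i$. The matrix $W_i$ is independent of this information. For each fixed value of the summary, the non-closing rounds of this stage define a procedure that accesses $W_i$ only through products. It uses at most $qt=T$ rounds and $q(s+1)\le k/4$ vectors, which include every $U_i^\top x$.

Apply Lemma 4 with $p=5q^2$, and take a union bound over summaries and stages. Except with probability $O(nke^{-q^2})\le0.01$, the vector $U_i^\top x$ satisfies (6) for every query $x$ in a non-closing round.

Suppose both events hold and all the $W_j$ are regular. In a closing round, stage $i+1$ screens every query by Lemma 5(1), so the answers are valid.

In any other round, stage $i$ screens every query by Lemma 5(2). Let $\Psi$ be the difference between the versions of $F^{(i)}$ built from $W_i$ and from $W'$. The Gaussian noise in different blocks is independent, so Lemma 6 gives
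$$|\Psi(x+v)|\le C(k+\Lambda)^3(\|v\|^2+2^{-q})\quad\text{for }\|v\|\le1.$$
Since $\|\nabla^2\Psi\|\le1$, taking $v=0$ and $\|v\|=2^{-q/2}$ yields
$$\|\nabla\Psi(x)\|\le C(k+\Lambda)^32^{-q/2}\le\delta/2.$$
So these answers are valid as well.

**Conclusion.** With probability at least $0.97$, the instance and all answers are valid, and the output fails by (8). Replacing any invalid answer by the exact one makes the oracle legal without affecting these runs. By averaging, some fixed valid instance defeats the algorithm with probability at least $0.97$.

Hence, if the algorithm solves Problem 1, the right side of (7) exceeds $R^4$. Choices (A) and (B) give, respectively,
$$R^4\le Cq^{13}\big(N^6+N^2\epsilon^4\big)\qquad\text{and}\qquad R^4\le Cq^{13}N^4Q(M+\epsilon).$$
The first inequality says that either $N\ge\kappa^2/(Cq^7)$ or $N^6\ge R^4/(Cq^{13})$. If (B) is unavailable, then $M+\epsilon>N$, and so $N^4Q(M+\epsilon)\ge N^6$. Substituting $R=\alpha$ and $\epsilon=\alpha/\kappa$ proves the theorem. ∎
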